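\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\B{\mathbf{B}}
\def\M{\mathbf{M}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\tr{\operatorname{tr}}
\def\supp{\operatorname{supp}}
\def\dist{\operatorname{dist}}

\begin{document}

\title[The Christoffel classifier]{On the Christoffel classifier: Bayes consistency and optimal learning rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, after a fixed amount of label smoothing, the classifier which compares empirical Christoffel functions is strongly Bayes consistent for every compactly supported distribution with a density. Noiseless labels need no smoothing. For regular distributions the minimax rates are attained in both cases, with no logarithmic loss.
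\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the classification of points $x\in\R^n$ into $m\geq2$ classes, from $N$ labelled observations. Lasserre \cite{Las} proposed to assign $x$ to the class whose empirical Christoffel function (CF) of degree $t$ is largest at $x$. His main result \cite[Theorems 2.3 and 2.4]{Las} concerns classes which occupy disjoint open sets and have densities bounded from below. It states that points at distance more than $\varepsilon$ from the boundaries are correctly classified if one first fixes a large $t$ and then lets $N\to\infty$. Learning rates are left open there, and so is the performance of the method when the classes overlap.

\paragraph{Contribution} We answer both questions. We allow \emph{label smoothing}, which means that every observation is also counted, with a weight $\gamma\geq0$, in every class. The classifier of \cite{Las} corresponds to $\gamma=0$.

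We first prove consistency as soon as $t\to\infty$ and $t^n/N\to0$ (Theorem \ref{th-main}). For any fixed $\gamma>0$, the risk converges almost surely to the Bayes risk whenever the law of $x$ has a density with bounded support. The classes may overlap, and neither the support nor the density needs any regularity. For noiseless labels the same holds with $\gamma=0$, and the two conditions on $t$ are then necessary. For overlapping classes, an example shows that $\gamma=0$ can fail badly.

We then turn to rates. For $\gamma=0$ we give a finite-sample bound valid for every compactly supported distribution (Proposition \ref{prop-free}). Under regularity assumptions we reach the minimax rates.
\begin{itemize}
\item Let the classes be disjoint, with $C^{1,1}$ boundaries and with densities comparable to the power $a\geq0$ of the distance to the boundary. Then the classifier of \cite{Las} has risk $O(N^{-(2+2a)/(n+1+2a)})$. Moreover, a degree of order $\varepsilon^{-1/2}$ makes it exact at distance $\varepsilon$ from the boundaries (Theorem \ref{th-rate}), whereas the proof in \cite{Las} needs a degree of order $\varepsilon^{-1}\log(1/\varepsilon)$.
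\item Let the classes overlap, with $\beta$-H\"older posterior probabilities, $0<\beta<1$, and with a marginal density bounded above and below on a $C^{1,1}$ domain. Then for $\gamma>0$ the excess risk is $O(N^{-\beta/(2\beta+n)})$ (Theorem \ref{th-noisy}).
\end{itemize}

Consistency and such exponents are classical for other methods \cite{DGL,HPT,Yang}; what is new is that the CF achieves them. To our knowledge, the closest statistical result on the CF is that of Vu, Bachoc and Pauwels \cite{VBP}. With the same geometry, and only the lower bound on the density, they estimate a support at any rate slower than $N^{-1/(n+2+2a)}$ by a power of $N$. Rates for recovering a density from its moments with a mollified CF are given in \cite{BHV}.

Our main tool is a comparison theorem for CFs (Theorem \ref{th-compare}). Ratios of multivariate CFs were studied by Kro\'o and Lubinsky \cite{KL} under a regularity assumption on the measure, and Lubinsky \cite{Lub} proved convergence in measure with no such assumption when $n=1$. We extend the latter result to every dimension, and to measures which vary with the degree, as empirical measures do.

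\subsection{Notation, definitions and preliminary results}

We write $\R[x]_t$ for the polynomials of degree at most $t\geq1$ in $n$ variables, $s(t)=\binom{n+t}{n}\asymp t^n$ for the dimension of this space, and $v_t(x)$ for its monomial basis. The closed Euclidean unit ball is $\B$, and $[m]=\{1,\ldots,m\}$. Positive constants $c,C$ may change from line to line. They may depend on $n,m,\gamma$ and on the parameters in the hypotheses, but never on $t$ or $N$.

\paragraph{Christoffel function} For a finite measure $\nu$ on $\B$, put $\M_t(\nu)=\int v_tv_t^T\,d\nu$ and
\begin{equation}\label{def-CF}
\Lambda^\nu_t(x):=\inf\Big\{\int p^2\,d\nu:\ p\in\R[x]_t,\ p(x)=1\Big\}.
\end{equation}
This is a nondecreasing and homogeneous function of $\nu$. When $\M_t(\nu)\succ0$, let $P$ be the vector formed by an orthonormal basis of $\R[x]_t$ in $L^2(\nu)$, and set $K(x,y)=\langle P(x),P(y)\rangle$ and $K(x)=K(x,x)$. Then $\Lambda_t^\nu=1/K$, $\int K\,d\nu=s(t)$, and the minimizer in \eqref{def-CF} is $p_x:=K(x,\cdot)/K(x)$.

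\paragraph{Needle polynomials} For an integer $\ell\geq1$ and $k=1+\lfloor t/(4\ell)\rfloor$, the identity $S(9\sin^2\theta)=(\sin k\theta/(k\sin\theta))^{2\ell}$ defines a univariate polynomial $S$ of degree at most $t/4$, with $S(0)=1$ and
\begin{equation}\label{needle}
0\leq S(v)\leq\min\Big\{1,\Big(\frac{144\,\ell^2}{t^2v}\Big)^{\ell}\Big\}\leq C_\ell\,(1+t^2v)^{-\ell},\qquad 0\leq v\leq9.
\end{equation}
Define the magnified measure $\nu^{x,t}(E):=t^n\nu(x+E/t)$, and let $\kappa_0(u)=(1+|u|^2)^{-n}$. The polynomial $y\mapsto S(|y-x|^2)$ with $\ell=n$ is admissible in \eqref{def-CF}, so
\begin{equation}\label{upper}
t^n\Lambda^\nu_t(x)\leq C\int\kappa_0\,d\nu^{x,t},\qquad x\in\B.
\end{equation}
We denote by $\cK$ the countable family formed by $\kappa_0$ and the indicators of half-open dyadic cubes.

\subsection{Setting}

Let $(X_i,Y_i)$, $i\geq0$, be independent with law $\mu$ on $\R^n\times[m]$. The indices $1,\ldots,N$ form the training set, and $(X_0,Y_0)$ is a test point. The law $\phi$ of $X_0$ has bounded support, which we place in $\B$ by affine invariance of the CF. Put $\eta_j(x)=\P(Y_0=j\mid X_0=x)$, $\phi_j=\eta_j\phi$, and
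\[
\phi_{j,N}:=\frac1N\sum_{i=1}^N1_{\{Y_i=j\}}\,\delta_{X_i},\qquad\phi_N:=\sum_{j\in[m]}\phi_{j,N}.
\]
For $\gamma\geq0$ the classifier is
\begin{equation}\label{classifier}
\hat f(x):=\arg\max_{j\in[m]}\ \Lambda_t^{\phi_{j,N}+\gamma\phi_N}(x),
\end{equation}
where ties go to the smallest index. Its risk is $R(\hat f)=\sum_j\phi_j(\hat f\neq j)$, and the Bayes risk is $R^*=1-\int\max_j\eta_j\,d\phi$.

If $\phi$ has a density and $N\geq s(t)$, then $\M_t(\phi_N)\succ0$ almost surely. In this case $\hat f=\arg\max_j\hat\eta_j$, where
\[
\hat\eta_j:=\Lambda_t^{\phi_{j,N}+\gamma\phi_N}\big/\Lambda_t^{\phi_N}-\gamma\ \in[0,1],
\]
and consequently
\begin{equation}\label{plugin}
R(\hat f)-R^*\leq\sum_{j}\int|\hat\eta_j-\eta_j|\,d\phi.
\end{equation}

In \cite{Las} each class is normalized and receives exactly $N$ points. Our upper bounds for $\gamma=0$ treat one class at a time, so they also hold for that design, with the same proofs.

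\section{Main results}

We begin with a deterministic comparison between the CFs of two measures. Section \ref{consistency} applies it to samples. Sections \ref{noiseless} and \ref{overlap} give the learning rates for disjoint and for overlapping classes.

\subsection{Comparing the CFs of two measures}

As in Nevai \cite{Nevai} and Lubinsky \cite{Lub}, we use the minimizer $p_x$ of one measure as a test polynomial for the other. We show that for most $x$, the polynomial $p_x$ is concentrated within distance $O(1/t)$ of $x$ and varies slowly on that scale.

The first lemma applies to Chebyshev polynomials the operator argument behind the second-moment bound of Berman and Ortega-Cerd\`a \cite[\S2.6]{BOC}; see also \cite{Fin}.

\begin{lemma}\label{lem-tail}
Let $\nu$ be a finite measure on $\B$ with $\M_t(\nu)\succ0$, and let $r>0$. There is $Q\in\R[x]_{4t}$ such that, with $C=C(n)$,
\[
\int_{|y-x|_\infty\geq r}K(x,y)^2\,d\nu(y)\leq Q(x)\quad(x\in\B),\qquad\int Q\,d\nu\leq\frac{C\,t^{n-1}}{r}.
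\]
\end{lemma}

\begin{proof}
Take $Q(x)=K(x)$ if $r<18/t$, and $Q=0$ if $r>2$. Otherwise let $\tau=\lceil18/r\rceil\leq\min(t,20/r)$.

Let $\Pi$ be the orthogonal projector of $L^2(\nu)$ onto $\R[x]_t$, and let $q\in\R[x]_\tau$ satisfy $|q|\leq1$ on $\B$. The operator $(I-\Pi)q\Pi$ has norm at most $1$ and vanishes on polynomials of degree at most $t-\tau$. Hence, in the Hilbert--Schmidt norm,
\begin{equation}\label{commutator}
\begin{split}
\iint K(x,y)^2(q(x)-q(y))^2\,d\nu\,d\nu&=\|q\Pi-\Pi q\|^2=2\|(I-\Pi)q\Pi\|^2\\
&\leq2\big(s(t)-s(t-\tau)\big)\leq C\tau t^{n-1}.
\end{split}
\end{equation}
With $T_k$ the Chebyshev polynomials, define
\[
\omega_i(x,y):=\frac1\tau\sum_{k=1}^\tau\big(T_k(x_i/2)-T_k(y_i/2)\big)^2,\qquad 1\leq i\leq n.
\]
For $x,y\in\B$, write $x_i/2=\cos\theta$ and $y_i/2=\cos\theta'$ with $\theta,\theta'\in[\pi/3,2\pi/3]$. The $k$-th square equals
\[
1+\tfrac12\cos2k\theta+\tfrac12\cos2k\theta'-\cos k(\theta+\theta')-\cos k(\theta-\theta').
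\]
We have $|\sum_{k=1}^\tau\cos k\alpha|\leq1/|\sin(\alpha/2)|$ and $|\sin\frac{\theta-\theta'}2|\geq|x_i-y_i|/4$. Therefore
\[
\omega_i(x,y)\geq1-\frac1\tau\Big(\frac4{\sqrt3}+\frac4{|x_i-y_i|}\Big)\geq1-\frac9{\tau|x_i-y_i|},
\]
which is at least $1/2$ when $|x_i-y_i|\geq r$. By \eqref{commutator}, the polynomial $Q(x)=2\sum_i\int K(x,y)^2\omega_i(x,y)\,d\nu(y)$ has the required properties.
\end{proof}

\begin{lemma}\label{lem-flat}
Given $\alpha>0$ and $L\geq1$, there is $C_*=C_*(n,\alpha,L)$ with the following property. For every $t$ and every nonzero vector $P$ of polynomials in $\R[x]_t$, of any length, all $x\in\B$ outside a set of volume at most $\alpha$ satisfy
\[
|(\partial_iP)(x+u/t)|\leq C_*\,t\,|P(x)|\qquad\text{for all }|u|\leq L,\ 1\leq i\leq n.
\]
\end{lemma}

\begin{proof}
\emph{One variable.} Let $g\neq0$ be a real univariate polynomial of degree at most $t$, with zeros $\zeta_k\in\C$, and let $\lambda>0$. On the real line, $g'(v)/g(v)=\sum_k\operatorname{Re}(v-\zeta_k)^{-1}$. This is $\pi$ times the Hilbert transform of a sum of Poisson kernels and Dirac masses, of total mass at most $t$. We use the weak $(1,1)$ inequalities for the Hilbert transform and for the maximal function of a finite measure. They show that all real $v$ outside a set of length $C/\lambda$ satisfy
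\[
|g'(v)/g(v)|\leq\lambda t,\qquad\#\{k:|v-\operatorname{Re}\zeta_k|\leq r\}\leq\lambda tr\quad\text{for all }r>0.
\]
For such $v$ the $k$-th nearest zero is at distance at least $k/(\lambda t)$, so $\sum_k|v-\zeta_k|^{-2}\leq2\lambda^2t^2$. Applying $|1+w|\leq\exp(\operatorname{Re}w+|w|^2/2)$ to each factor of $g$ gives
\[
|g(v+z/t)|\leq|g(v)|\,e^{\lambda|z|+\lambda^2|z|^2},\qquad z\in\C.
\]

\emph{One polynomial.} Let $0\neq G\in\R[x]_t$ and fix $\theta\in\B\setminus\{0\}$. Apply the preceding bound on the lines parallel to $\theta$. It shows that
\begin{equation}\label{line}
|G(x+z\theta/t)|\leq|G(x)|\,e^{\lambda|z|+\lambda^2|z|^2}\qquad\text{for all }z\in\C,
\end{equation}
except for a set of $x\in\B$ of volume $C/\lambda$. By Fubini's theorem and Markov's inequality, there is a set $E_G$ of volume at most $C/\lambda$ such that, for $x\in\B\setminus E_G$, inequality \eqref{line} holds for a set of $\theta$ filling half of $\B$. Fix $\lambda$ so that $C/\lambda\leq\alpha/4$.

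Let $x\in\B\setminus E_G$, and expand $G(x+u/t)=\sum_kG_k(u)$ into homogeneous parts. Put $r=16nL$ and $C'=e^{\lambda r+\lambda^2r^2}$. Cauchy's estimate gives $|G_k|\leq C'r^{-k}|G(x)|$ on half of $\B$. A polynomial $p$ of degree at most $k$ satisfies the Remez inequality of \cite{BG} and the Markov inequality on the ball:
\[
\sup_\B|p|\leq\Big(\frac{4n\operatorname{vol}\B}{\operatorname{vol}E}\Big)^k\sup_E|p|\quad(E\subset\B),\qquad\sup_\B|\nabla p|\leq k^2\sup_\B|p|.
\]
By homogeneity, $|\nabla G_k(u)|\leq C'k^22^{-k}|G(x)|$ for $|u|\leq L$. Summing over $k$,
\begin{equation}\label{scalar}
|(\nabla G)(x+u/t)|\leq6C't\,|G(x)|,\qquad|u|\leq L.
\end{equation}

\emph{A vector of polynomials.} Take $G=\langle\xi,P\rangle$, where $\xi$ is a standard Gaussian vector. For all $x\in\B$ outside a set of volume $\alpha$, we have $\P(x\in E_G)\leq1/4$. Fix such an $x$, and fix $u$ and $i$. Each of the events
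\[
|G(x)|\leq2|P(x)|,\qquad|(\partial_iG)(x+u/t)|\geq\tfrac14|(\partial_iP)(x+u/t)|
\]
has probability at least $3/4$. So some $\xi$ satisfies both of them and \eqref{scalar}. The lemma follows with $C_*=48C'$.
\end{proof}

\begin{theorem}\label{th-compare}
Let $t=t_N\to\infty$ and $A\geq1$. Let $\psi,\nu_N,\tilde\nu_N$ be finite measures on $\B$, where $\psi$ has a density, $\M_t(\nu_N)\succ0$ and $\tilde\nu_N\leq A\nu_N$. Assume the following.

(a) $\psi(Q>0)\leq A\,\nu_N(Q>0)+o(1)$, uniformly over $Q\in\R[x]_{4t}$.

(b) There are functions with $0<w<\infty$ and $0\leq\tilde w\leq Aw$, $\psi$-a.e., such that for every $\kappa\in\cK$,
\[
\int\kappa\,d\nu_N^{x,t}\to w(x)\int\kappa\,du,\qquad\int\kappa\,d\tilde\nu_N^{x,t}\to\tilde w(x)\int\kappa\,du\qquad\text{in $\psi$-measure.}
\]
Then $\psi\big(\Lambda_t^{\tilde\nu_N}>(\tilde w/w+\varepsilon)\,\Lambda_t^{\nu_N}\big)\to0$ for every $\varepsilon>0$.
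\end{theorem}

\begin{proof}
We drop the index $N$; the symbols $\Lambda,K,P,p_x$ refer to $\nu$. Fix $\alpha>0$. We shall discard four sets of points $x$, each of $\psi$-measure at most $\alpha+o(1)$.

\emph{Size of the CF.} By (a), $\psi(K>Mt^n)\leq As(t)/(Mt^n)+o(1)$. Together with \eqref{upper} and (b), this provides $M$, independent of $N$, such that
\begin{equation}\label{size}
1/M\leq t^n\Lambda(x)\leq M
\end{equation}
outside a first set.

\emph{Far from $x$.} Let $L$ be an integer, let $U=[-L,L)^n$, and take $Q$ from Lemma \ref{lem-tail} with $r=L/t$. By (a), $\psi(Q>t^n/\sqrt L)\leq CA/\sqrt L+o(1)$. Fix $L$ with $CA/\sqrt L\leq\alpha$ and $AM/\sqrt L\leq\varepsilon/2$. Outside a second set,
\begin{equation}\label{far}
\int_{y\notin x+U/t}p_x^2\,d\tilde\nu\leq A\,Q(x)\Lambda(x)^2\leq\frac\varepsilon2\,\Lambda(x).
\end{equation}

\emph{Close to $x$.} We have $p_x(x)=1$ and $|\partial_ip_x(y)|\leq|\partial_iP(y)|/|P(x)|$. Since $\psi$ has a density, sets of small volume have small $\psi$-measure. So by Lemma \ref{lem-flat}, outside a third set, the function $F_x(u)=p_x(x+u/t)^2$ is bounded by $C_1$ and $C_1$-Lipschitz on $U$, where $C_1$ depends neither on $x$ nor on $N$.

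Let $\sigma=\tilde\nu^{x,t}-(\tilde w/w)(x)\,\nu^{x,t}$, and partition $U$ into dyadic cubes $I$ of diameter $h$. Then
\[
\Big|\int_UF_x\,d\sigma\Big|\leq C_1\sum_I|\sigma(I)|+2AC_1h\,\nu^{x,t}(U).
\]
By (b), the right-hand side converges in $\psi$-measure to $2AC_1h(2L)^nw(x)$. For a small fixed $h$, it is therefore at most $\varepsilon/(2M)$ outside a fourth set. With \eqref{size} we obtain
\[
\int_{x+U/t}p_x^2\,d\tilde\nu\leq\Big(\frac{\tilde w(x)}{w(x)}+\frac\varepsilon2\Big)\Lambda(x).
\]
Add \eqref{far} and use $\Lambda_t^{\tilde\nu}(x)\leq\int p_x^2\,d\tilde\nu$. The set in the statement has $\psi$-measure at most $4\alpha+o(1)$, and $\alpha$ is arbitrary.
\end{proof}

For a fixed measure we get the theorem of \cite{Lub} in every dimension.

\begin{corollary}
Let $\nu$ be a finite measure on $\B$ with absolutely continuous part $w\,dx$, and let $g$ be a Borel function with $0<\inf g\leq\sup g<\infty$. Then $\Lambda_t^{g\nu}/\Lambda_t^\nu\to g$ in Lebesgue measure on $\{w>0\}$.
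\end{corollary}

\begin{proof}
Apply Theorem \ref{th-compare}, with $\psi=w\,dx$, to the pairs $(\nu,g\nu)$ and $(g\nu,\nu)$. Condition (a) is immediate, and (b) follows from Lebesgue's differentiation theorem.
\end{proof}

\subsection{Application to supervised classification: consistency}\label{consistency}

We link the degree $t=t_N$ to the sample size by
\begin{equation}\label{regime}
t_N\to\infty,\qquad t_N^n/N\to0.
\end{equation}
The next lemma is standard. Vapnik--Chervonenkis bounds were applied to level sets of the CF in \cite{DYEA}, and (ii) is in essence Devroye's theorem \cite{Dev}.

\begin{lemma}\label{lem-sample}
Under \eqref{regime}, the following hold almost surely.

(i) $\Delta_N:=\max_j\sup_{Q\in\R[x]_{4t}}|\phi_{j,N}(Q>0)-\phi_j(Q>0)|\to0$.

(ii) If $\phi_j$ has density $f_j$ and $\kappa\in\cK$, then the function $x\mapsto\int\kappa\,d\phi_{j,N}^{x,t}$ converges to $f_j\int\kappa\,du$ in $L^1(\R^n)$.
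\end{lemma}

\begin{proof}
(i) For each $j$, the sets $\{Q>0\}\times\{j\}$ have VC dimension at most $V=s(4t)=o(N)$. So for large $N$, $\P(\Delta_N>\varepsilon)\leq8m(eN/V)^Ve^{-N\varepsilon^2/32}$ by \cite[Chapters 12 and 13]{DGL}. This is summable.

(ii) The expectation of the function is the convolution of $f_j$ with a rescaled kernel, and converges in $L^1$ to the stated limit. If $\kappa$ is bounded with compact support, the function lives on a fixed bounded set, and its variance has integral at most $t^n\|\kappa\|_2^2/N$. Hence the expected $L^1$ error tends to $0$. The same follows for $\kappa_0$ by approximation in $L^1$. Changing one observation changes the error by at most $2\|\kappa\|_1/N$. McDiarmid's inequality and the Borel--Cantelli lemma then give almost sure convergence.
\end{proof}

\begin{theorem}\label{th-main}
Let $\hat f$ be the classifier \eqref{classifier} of degree $t=t_N$.

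(i) Let $\gamma>0$, and let $\phi$ have a density. Under \eqref{regime}, almost surely, $\hat\eta_j\to\eta_j$ in $L^1(\phi)$ for every $j$, and $R(\hat f)\to R^*$.

(ii) Let $\gamma=0$. Assume either that $\phi$ has a density and $R^*=0$, or that $\phi_j(\supp\phi_k)=0$ for all $j\neq k$. Under \eqref{regime}, $R(\hat f)\to0$ almost surely.

(iii) Conversely, let $\gamma=0$. If $R(\hat f)\to0$ almost surely whenever $\phi$ has a density and $R^*=0$, then \eqref{regime} holds.
\end{theorem}

The second alternative in (ii) contains the setting of \cite{Las}, and allows singular measures.

\begin{proof}
In (i) and (ii) we fix a realization for which the conclusions of Lemma \ref{lem-sample} hold.

(i) Let $f$ be the density of $\phi$. Apply Theorem \ref{th-compare}, with $\psi=\phi$ and $A=\max(1+\gamma,1/\gamma)$, to the measures $\phi_N$ and $\phi_{j,N}+\gamma\phi_N$, in both orders. Their moment matrices are almost surely nonsingular for large $N$. Lemma \ref{lem-sample} gives (a) and (b), with limit functions $f$ and $(\eta_j+\gamma)f$. Hence $\hat\eta_j\to\eta_j$ in $\phi$-measure. Bounded convergence and \eqref{plugin} finish the proof.

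(ii) For $\varepsilon>0$ let $Q_\varepsilon=v_t^T(\M_t(\phi_{j,N})+\varepsilon I)^{-1}v_t$. Then $\int Q_\varepsilon\,d\phi_{j,N}\leq s(t)$, and $1/Q_\varepsilon$ decreases to $\Lambda_t^{\phi_{j,N}}$ as $\varepsilon\downarrow0$. By Markov's inequality, for every $\alpha>0$,
\[
\phi_j\big(t^n\Lambda_t^{\phi_{j,N}}<\alpha\big)=\lim_{\varepsilon\downarrow0}\phi_j(Q_\varepsilon>t^n/\alpha)\leq C\alpha+\Delta_N.
\]
On the other hand, $t^n\Lambda_t^{\phi_{k,N}}\to0$ in $\phi_j$-measure for $k\neq j$. Under the first alternative, this follows from \eqref{upper} and Lemma \ref{lem-sample}(ii), because $f_k=0$ $\phi_j$-a.e. Under the second, \eqref{upper} gives the bound $Ct^{-n}\dist(x,\supp\phi_k)^{-2n}$, and this distance is positive $\phi_j$-a.e. Thus $\limsup_N\phi_j(\hat f\neq j)\leq C\alpha$ for every $\alpha>0$.

(iii) Suppose that $s(t_N)\geq cN$ infinitely often, and give class $2$ a positive mass smaller than $c$. For large such $N$, this class has fewer than $s(t_N)$ observations, so a nonzero polynomial of $\R[x]_t$ vanishes on all of them. Then $\Lambda_t^{\phi_{2,N}}=0$ a.e., and class $2$ is almost nowhere selected.

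Suppose instead that $t_N\leq T$ infinitely often. Let $\phi$ be uniform on a cube, cut into equal parallel slabs with cyclic labels. For large such $N$, the classifier compares $m$ polynomials of degree at most $2T$. So every line splits, up to finitely many points, into at most $m^2T$ intervals on which $\hat f$ is constant. If there are enough slabs, the risk stays bounded away from $0$.
\end{proof}

Two examples, with $n=1$ and $m=2$, show that neither $R^*=0$ nor the density can be removed from the first alternative in (ii). We compute with the measures $\phi_j$. For fixed $t$, the empirical CFs converge uniformly and almost surely to those of the $\phi_j$ \cite[Theorem 3.13]{LP}. So $\hat f$ fails in the same way when $t_N\to\infty$ slowly enough.

\begin{ex}
Let $0<p<1/2$ and $0<h<1$. Let $\phi_1$ be $p$ times the arcsine law of $[-h,h]$, and let $\phi_2$ be $1-p$ times the arcsine law of $[-1,1]$. Then $R^*\leq h$. The orthonormal polynomials are rescaled Chebyshev polynomials, whence $t\Lambda_t^{\phi_1}\to p$ and $t\Lambda_t^{\phi_2}\to1-p$ on $(-h,h)$. So without smoothing, the whole of class $1$ is eventually misclassified, however small the Bayes risk is.
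\end{ex}

\begin{ex}
Let $F(x)=A(2x^2-1)$ with $A$ large. The points whose iterates $F^i(x)$, $i\geq0$, stay in $[-1,1]$ form a Cantor set $\Sigma$. It lies close to $\{\pm1/\sqrt2\}$ and has Minkowski dimension less than $1/2$. Let $2\phi_1$ be the law on $\Sigma$ under which the signs of the iterates are independent and fair. Let $2\phi_2$ be the law on $[-1,1]$ with density proportional to $\dist(\cdot,\Sigma)^{-1/2}$. Then $R^*=0$.

For $x\in\Sigma$, consider the polynomial $\prod_{i<k}(F^i(y)+F^i(x))/(2F^i(x))$ in $y$, of degree $2^k-1$. On $\Sigma$, the square of a factor is at most $1.01$ if the two signs agree, and at most $0.01$ otherwise. Hence $\Lambda_{2^k-1}^{\phi_1}(x)\leq0.51^k$, and $\Lambda_t^{\phi_1}(x)\leq Ct^{-0.9}$. The density of $\phi_2$ is at least $c|y-x|^{-1/2}$, so $\Lambda_t^{\phi_2}(x)\geq ct^{-1/2}$ by the classical estimate for generalized Jacobi weights \cite[\S6.3]{Nevai}. Again the whole of class $1$ is eventually misclassified.
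\end{ex}

\subsection{Learning rates with noiseless labels}\label{noiseless}

A uniform comparison between a CF and its empirical version costs a logarithm. We avoid it by counting the directions in which the empirical moment matrix is too small.

Let $\psi$ be one of the $\phi_j$, or $\phi$ itself, and let $\psi_N$ be its empirical version. Assume $\M_t(\psi)\succ0$, and let $P,K$ refer to $\psi$. For $0\leq i\leq N$, put $V_i=1_{\{Y_i=j\}}P(X_i)$, omitting the indicator if $\psi=\phi$. With $N'=N+1$ and $G^+$ the pseudo-inverse, define
\[
G:=\frac1{N'}\sum_{i=0}^NV_iV_i^T,\qquad h_i:=\frac{V_i^TG^+V_i}{N'},\qquad b_i:=\Big(h_i-\frac{2|V_i|^2}{N'}\Big)_+.
\]
If $V_0\neq0$, the Cauchy--Schwarz inequality gives $p(X_0)^2\leq h_0\,(p(X_0)^2+N\int p^2d\psi_N)$ for all $p\in\R[x]_t$. Hence, for $0<\lambda\leq N$,
\begin{equation}\label{leverage}
V_0\neq0\ \text{ and }\ h_0\leq\lambda/(2N')\quad\Longrightarrow\quad\Lambda_t^{\psi_N}(X_0)\geq1/\lambda.
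\end{equation}

\begin{lemma}\label{lem-count}
Let $0<\lambda\leq N$ and $J(\lambda):=\int\min\{K/\lambda,(K/\lambda)^3\}\,d\psi$. With an absolute constant $C$,
\[
\E\sum_{i=0}^Nb_i\leq C\lambda J(\lambda),\qquad\E\,\psi\big(\Lambda_t^{\psi_N}<1/\lambda\big)\leq CJ(\lambda).
\]
\end{lemma}

\begin{proof}
Write $J=J(\lambda)$. Let $W_i=V_i1_{\{|V_i|^2\leq\lambda\}}$, $Z_i=W_iW_i^T-\E W_iW_i^T$ and $Z=\frac1{N'}\sum_iZ_i$. Since $\E V_0V_0^T=I$, we have $G\succeq I-T+Z$, where $T:=I-\E W_0W_0^T\succeq0$. The definition of $J$ gives
\[
\tr T\leq\lambda J,\qquad\E|W_0|^6\leq\lambda^3J,\qquad\E|W_0|^8\leq\lambda^4J.
\]
From $0\preceq\E Z_0^2\preceq\E|W_0|^2W_0W_0^T$ we obtain
\[
\tr\big[(\E Z_0^2)^2\big]\leq\E\,|W_0|^2|W_1|^2\langle W_0,W_1\rangle^2\leq\E\,|W_0|^4\langle W_0,W_1\rangle^2\leq\E|W_0|^6.
\]
Also $\E\tr Z_0^4\leq16\,\E|W_0|^8$, by the triangle inequality for the Schatten $4$-norm. Expand $Z^4$ and use $\tr(Z_0Z_1Z_0Z_1)\leq\tr(Z_0^2Z_1^2)$. This gives
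\[
\E\tr Z^4\leq\frac{16\lambda^4J}{N^3}+\frac{3\lambda^3J}{N^2}\leq19\lambda J.
\]

Let $\Pi$ be the spectral projector of $G$ for $[0,1/2)$. Its rank is at most the number of eigenvalues of $T$ above $1/4$, plus the number of eigenvalues of $Z$ below $-1/4$. So $\E\tr\Pi\leq4\tr T+256\,\E\tr Z^4\leq C\lambda J$. Since $G^+\preceq2I+G^+\Pi$, we have $\sum_ib_i\leq\tr(GG^+\Pi)\leq\tr\Pi$. This proves the first bound.

If $h_0>\lambda/(2N')$, then $|V_0|^2>\lambda/8$ or $b_0>\lambda/(4N')$. The first event has probability at most $512J$. The second has probability at most $CJ$, because the $b_i$ have the same law. The second bound now follows from \eqref{leverage}.
\end{proof}

A plain leave-one-out argument already makes the result of \cite{Las} quantitative, with no density assumption.

\begin{proposition}\label{prop-free}
Let $\gamma=0$, $N\geq2$ and $\varepsilon=24\lceil\log N\rceil/t$. For every $\mu$ on $\B\times[m]$,
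\[
\E R(\hat f)\leq\frac{2m\,s(t)}N+\sum_j\phi_j\Big(\min_{k\neq j}\dist(\cdot,\supp\phi_k)<\varepsilon\Big).
\]
\end{proposition}

\begin{proof}
Implication \eqref{leverage} remains valid with $v_t$ in place of $P$, even if $\M_t(\phi_j)$ is singular. Since $\sum_ih_i\leq s(t)$, we have $\E h_0\leq s(t)/N'$. Hence $\E\,\phi_j(\Lambda_t^{\phi_{j,N}}<1/N)\leq2s(t)/N$. If $x\in\B$ and $\dist(x,\supp\phi_k)\geq\varepsilon$, then \eqref{needle} with $\ell=\lceil\log N\rceil$ gives $\Lambda_t^{\phi_{k,N}}(x)\leq16^{-\ell}<1/N$.
\end{proof}

\begin{defn}
Fix $\rho,c_0\in(0,1]$ and $a\geq0$. Let $\Omega\subset\B$ be open and nonempty, and put $d=\dist(\cdot,\partial\Omega)$. A measure $\psi=f1_\Omega\,dx$ is \emph{$a$-regular on $\Omega$} if:
\begin{itemize}
\item $c_0d^a\leq f\leq d^a/c_0$ on $\Omega$;
\item every point of $\partial\Omega$ lies on the boundaries of two open balls of radius $\rho$, one contained in $\Omega$ and one disjoint from $\Omega$.
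\end{itemize}
We write $D:=n+1+2a$ and $q:=(2a+2)/(2a+1)\in(1,2]$.
\end{defn}

The boundary is then a $C^{1,1}$ hypersurface of reach at least $\rho$. So $\{d\leq r\}\cap\Omega$ has volume at most $Cr$, and
\begin{equation}\label{tube}
\psi(d\leq r)\leq Cr^{1+a},\qquad r>0.
\end{equation}
The next lemma compares $\Omega$ with tangent balls, a method used in \cite{PU,VBP}.

\begin{lemma}\label{lem-regular}
If $\psi$ is $a$-regular on $\Omega$, then
\begin{align}
K(x)&\leq Ct^n\,(d(x)+t^{-2})^{-a-1/2}\leq Ct^D,&&x\in\Omega,\label{inside}\\
\Lambda_t^\psi(x)&\leq Ct^{-D}\,(1+t^2d(x))^{-a-2},&&x\in\B\setminus\Omega,\label{outside}\\
J(\lambda)&\leq C\,(t^n/\lambda)^q,&&\lambda>0.\label{Jbound}
\end{align}
\end{lemma}

\begin{proof}
Let $d'=\min(d(x),\rho)\geq\rho\,d(x)/2$. There is an open ball of radius $\rho$ and center $o$, with $|x-o|=\rho-d'$, which is contained in $\Omega$ if $x\in\Omega$ and is disjoint from $\Omega$ otherwise. Indeed, take $o=x$ if $d(x)\geq\rho$, and otherwise take a tangent ball at a boundary point nearest to $x$.

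Let $x\in\Omega$. On that ball, $f(y)\geq c(\rho^2-|y-o|^2)^a$. For the weight $(1-|y|^2)^a$ on $\B$, the reciprocal of the CF at $y\in\B$ is at most $Ct^n(\sqrt{1-|y|^2}+1/t)^{-2a-1}$. This follows from \cite[Theorems 3.1 and 4.2]{PX}, whose smoothed kernels dominate it on the diagonal. Monotonicity in the measure gives \eqref{inside}.

Let $x\in\B\setminus\Omega$, and take $\ell\geq\max(n,a+2)$ in \eqref{needle}. The polynomial
\[
y\mapsto S(|y-x|^2)\;S(|y-o|^2-|x-o|^2)
\]
is admissible in \eqref{def-CF}. For $y\in\Omega$ put $r=|y-o|-\rho\geq d(y)$. Then $f(y)\leq Cr^a$, and the argument of the second factor lies in $[\rho(r+d'),9]$. The integral of $(1+t^2|y-x|^2)^{-n}$ over any sphere is at most $Ct^{1-n}$. Polar coordinates around $o$ therefore give
\[
\Lambda_t^\psi(x)\leq Ct^{1-n}\int_0^\infty\frac{r^a\,dr}{(1+t^2(r+d'))^{2\ell}}\leq Ct^{-D}(1+t^2d')^{a+1-2\ell},
\]
which implies \eqref{outside}.

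Finally, \eqref{inside} and \eqref{tube} give $\psi(K>u)\leq C(t^n/u)^q$ for all $u>0$. As $1<q<3$, integration in $u$ yields \eqref{Jbound}.
\end{proof}

\begin{theorem}\label{th-rate}
Let $\gamma=0$. Let each $\phi_j$ be $a$-regular on $\Omega_j$, where the sets $\Omega_j$ are pairwise disjoint, and let $d_j=\dist(\cdot,\partial\Omega_j)$.

(i) With probability at least $1-2m\,s(t)\,e^{-cN/t^D}$, we have $\hat f(x)=j$ for all $j$ and all $x\in\Omega_j$ such that $d_j(x)\geq Ct^{-2}$.

(ii) For all $t$ and $N$,
\[
\E R(\hat f)\leq C\big(t^{-2-2a}+(t^n/N)^q\big).
\]
In particular, $\E R(\hat f)\leq CN^{-(2+2a)/D}$ for $t=\lceil N^{1/D}\rceil$.

(iii) Let $m=2$, and let $\rho,c_0$ be small enough. For every $N$, every learning rule has expected risk at least $cN^{-(2+2a)/D}$ on some distribution satisfying these hypotheses.
\end{theorem}

\begin{proof}
For $x\in\Omega_j$ and $k\neq j$ we have $d_k(x)\geq d_j(x)$. By Lemma \ref{lem-regular},
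\begin{equation}\label{gap}
\Lambda_t^{\phi_j}(x)\geq ct^{-D},\qquad\Lambda_t^{\phi_k}(x)\leq Ct^{-D}(1+t^2d_j(x))^{-a-2}.
\end{equation}

(i) As in \cite{VBP}, we use matrix concentration. For each class, the matrices $V_iV_i^T$ are independent and positive semidefinite, with mean $I$ and norm at most $Ct^D$. By the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}, their average over $1\leq i\leq N$ has its spectrum in $[1/2,3/2]$, except with probability $2s(t)e^{-cN/t^D}$. Outside these $m$ events, $\frac12\Lambda_t^{\phi_k}\leq\Lambda_t^{\phi_{k,N}}\leq\frac32\Lambda_t^{\phi_k}$ for every $k$. The claim follows from \eqref{gap}.

(ii) Let $\lambda=\min(N,t^D)$. If $\hat f(x)\neq j$, then either $\Lambda_t^{\phi_{j,N}}(x)<1/\lambda$, or $\Lambda_t^{\phi_{k,N}}(x)\geq1/\lambda$ for some $k\neq j$. By Lemma \ref{lem-count} and \eqref{Jbound}, the first possibility has expected $\phi_j$-measure at most
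\[
C(t^n/\lambda)^q\leq C\big(t^{-2-2a}+(t^n/N)^q\big).
\]
For the second, \eqref{def-CF} shows that $\E\Lambda_t^{\phi_{k,N}}(x)\leq\Lambda_t^{\phi_k}(x)$. By Markov's inequality and \eqref{gap}, its probability at $x\in\Omega_j$ is at most $C(1+t^2d_j(x))^{-a-2}$. By \eqref{tube}, the $\phi_j$-integral of this function is at most $Ct^{-2-2a}$.

(iii) We use the hypercube construction which is customary in boundary estimation; see \cite{HPT}. Let $h=c_1N^{-1/D}$. Choose $M\geq ch^{1-n}$ points $\omega_l$ on the unit sphere, at mutual distances at least $2h$. Let $0\leq\chi\leq1$ be smooth, supported in $\{|u|<1\}$ and equal to $1$ on $\{|u|\leq1/2\}$. For $\sigma\in\{0,1\}^M$ put
\[
g_\sigma(\omega)=\tfrac12+c_2h^2\sum_l\sigma_l\,\chi\big((\omega-\omega_l)/h\big).
\]
In polar coordinates $x=r\omega$, let $\Omega_1=\{r<g_\sigma(\omega)\}$ and $\Omega_2=\{g_\sigma(\omega)<r<1\}$. For small $c_2$, the function $g_\sigma-\frac12$ is small in $C^2$, so the ball condition holds uniformly in $\sigma$ and $h$.

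Consider the disjoint cells $E_l=\{|\omega-\omega_l|<h,\ |r-\frac12|<2c_2h^2\}$. Let $f_0$ be the probability density on $\B$ proportional to $\min(|r-\frac12|,1-r)^a$. We give $\phi$ the density $f_0$ outside the cells. On $E_l$ we use the multiple of $|r-g_\sigma(\omega)|^a$ which has mass $\int_{E_l}f_0\asymp h^D$. The label is $j$ on $\Omega_j$. Both classes are then $a$-regular, uniformly in $\sigma$ and $h$, and $\sigma_l$ affects the distribution only on $E_l$.

For small $c_1$, the cell $E_l$ contains no observation with probability at least $1/2$. Let $\sigma$ be uniformly distributed. On that event, $\sigma_l$ is still a fair bit given the sample. On the set
\[
|\omega-\omega_l|<h/2,\qquad\tfrac13c_2h^2<r-\tfrac12<\tfrac23c_2h^2,
\]
the label is $2-\sigma_l$. This set has volume at least $ch^{n+1}$, and the density on it is at least $ch^{2a}$ for both values of $\sigma_l$. So each cell contributes at least $ch^D$ to the average risk. The total is at least $cMh^D\geq ch^{2+2a}$.
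\end{proof}

\subsection{Learning rates when the classes overlap}\label{overlap}

Here smoothness is required of the posterior probabilities, while the density of $\phi$ may be discontinuous.

\begin{theorem}\label{th-noisy}
Let $\gamma>0$ and $0<\beta<1$. Let $\phi$ be $0$-regular on $\Omega$, and assume $|\eta_j(x)-\eta_j(y)|\leq C_0|x-y|^\beta$ on $\Omega$ for every $j$. Then, for all $t$ and $N$,
\[
\E R(\hat f)-R^*\leq C\big(t^{-\beta}+(t^n/N)^{1/2}\big).
\]
In particular, $\E R(\hat f)-R^*\leq CN^{-\beta/(2\beta+n)}$ for $t=\lceil N^{1/(2\beta+n)}\rceil$.
\end{theorem}

This is the minimax rate for $\beta$-H\"older posterior probabilities, even when the marginal is known and uniform \cite{Yang}.

\begin{proof}
Put $\theta=t^n/N$. We may assume $\theta\leq1$ and $N\geq s(t)$, since otherwise the bound is trivial. By \eqref{plugin}, it suffices to bound $\E|\hat\eta_j(X_0)-\eta_j(X_0)|$ for each $j$.

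\emph{Weights.} Let $H$ be the orthogonal projector of $\R^{N+1}$ onto the space of vectors $(p(X_i))_{0\leq i\leq N}$, $p\in\R[x]_t$. Its entries are the values of the kernel of the measure $\sum_{i=0}^N\delta_{X_i}$. Its diagonal entries are the numbers $h_i$ of Lemma \ref{lem-count} for $\psi=\phi$.

The minimizer $p$ which defines $\Lambda_t^{\phi_N}(X_0)$ does not change when an atom is added at $X_0$. So $p(X_i)=H_{0i}/h_0$ and $N\Lambda_t^{\phi_N}(X_0)=1/h_0-1$. For $1\leq i\leq N$ put
\[
e_i:=\frac{H_{0i}}{\sqrt{h_0(1-h_0)}},\qquad w_i:=e_i^2,\qquad\text{so that}\quad\sum_{i\geq1}w_i=1.
\]
Sums involving $w_i$ are always over $i\geq1$.

Let $\cE=\{c\theta\leq h_0\leq1/2\}$. We have $\E h_0\leq s(t)/N$. By \eqref{upper}, $1/h_0\leq1+C\sum_{i\geq1}\kappa_0(t(X_i-X_0))$. Given $X_0$, this sum has mean and variance at most $C/\theta$. So for small $c$, the inequalities of Markov and Chebyshev give $\P(\cE^c)\leq C\theta$.

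On $\cE$ we have $w_i\leq2h_i$ and $w_i\leq CH_{0i}^2/\theta$. We average the latter bound over the choice of the test point among the $N+1$ exchangeable points. Lemma \ref{lem-tail} then gives
\begin{equation}\label{A}
\E\Big[1_\cE\sum_{|X_i-X_0|\geq r}w_i\Big]\leq Ct^{-n}\,\E\sum_{|X_i-X_l|\geq r}H_{li}^2\leq\frac C{tr},\qquad r>0.
\end{equation}
Similarly, let $I\subset\{0,\ldots,N\}$ be selected by a rule which treats all indices alike. Since $\sum_lH_{li}^2=h_i$,
\begin{equation}\label{B}
\E\Big[1_\cE\sum_{i\in I}w_ih_i\Big]\leq Ct^{-n}\,\E\sum_{i\in I}h_i^2.
\end{equation}

\emph{Averaging over the labels.} Put $g_i=\gamma+1_{\{Y_i=j\}}$, $z_i=1_{\{Y_i=j\}}-\eta_j(X_0)$ and $\xi=(0,z_1e_1,\ldots,z_Ne_N)$. By \eqref{def-CF},
\[
\gamma+\hat\eta_j(X_0)=\min\Big\{\sum_{i\geq1}g_i(e_i+u_i)^2:\ Hu=u,\ u_0=0\Big\}.
\]
Every such $u$ satisfies $\sum_{i\geq1}e_iu_i=0$, by optimality of $p$. So the sum being minimized is at least
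\[
\sum g_iw_i+2\langle H\xi,u\rangle+\gamma|u|^2\geq\sum g_iw_i-|H\xi|^2/\gamma,
\]
and it equals $\sum g_iw_i$ at $u=0$. Therefore
\[
|\hat\eta_j(X_0)-\eta_j(X_0)|\leq\Big|\sum w_iz_i\Big|+|H\xi|^2/\gamma.
\]
Set $U=\sum w_i|X_i-X_0|^\beta$ and $W=\sum w_ih_i\leq1$. Given $X_0,\ldots,X_N$, the $z_i$ are independent and bounded by $1$, and their means are at most $C_0|X_i-X_0|^\beta$ in absolute value. So the conditional expectation of $|\sum w_iz_i|$ is at most $C_0U+(\sum w_i^2)^{1/2}$, and that of $|H\xi|^2$ is at most $C_0U+W$. Since $\sum w_i^2\leq2W$ on $\cE$,
\begin{equation}\label{bias-var}
\E|\hat\eta_j(X_0)-\eta_j(X_0)|\leq C\big(\theta+\E[1_\cE U]+\E[1_\cE\sqrt W]\big).
\end{equation}

\emph{Bias.} By \eqref{A} and $\beta<1$,
\[
\E[1_\cE U]\leq C\int_0^2r^{\beta-1}\min\{1,1/(tr)\}\,dr\leq Ct^{-\beta}.
\]

\emph{Variance.} Let $0<r\leq1/2$ and $\cE_r=\cE\cap\{r<d(X_0)\leq2r\}$. By \eqref{tube}, $\P(\cE_r)\leq Cr$. We bound $\E[1_{\cE_r}W]$ by splitting the indices into four successive groups. Below, $K$ refers to $\phi$.

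The first group is defined by $h_i>4K(X_i)/N$, and there $h_i^2\leq h_i\leq2b_i$. By \eqref{B}, Lemma \ref{lem-count} with $\lambda=N$, and \eqref{Jbound} with $q=2$, it contributes at most $Ct^{-n}N\theta^2=C\theta$. By \eqref{inside}, all other indices satisfy
\[
h_i\leq C\theta\,(d(X_i)+t^{-2})^{-1/2}.
\]
The second group is defined by $d(X_i)\leq(tr)^{-2}$. By \eqref{B} and \eqref{tube}, it contributes at most
\[
C\theta\int_{d\leq(tr)^{-2}}\frac{d\phi}{d+t^{-2}}\leq C\theta\log(2/r).
\]
The third group is defined by $d(X_i)\geq r/2$. It contributes at most $C\theta r^{-1/2}\P(\cE_r)\leq C\theta$. On $\cE_r$, the remaining indices satisfy $|X_i-X_0|\geq r/2$ and $h_i\leq C\theta tr$. By \eqref{A}, they contribute at most $C\theta$.

Thus $\E[1_{\cE_r}W]\leq C\theta\log(2/r)$. We apply the Cauchy--Schwarz inequality on each $\cE_r$ and sum over $r=2^{-l}$, $l\geq1$:
\[
\E[1_\cE\sqrt W]\leq C\sum_{l\geq1}\big(2^{-l}\,\theta\,(l+1)\big)^{1/2}\leq C\sqrt\theta.
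\]
Inserting the two bounds in \eqref{bias-var} completes the proof.
\end{proof}

\section{Conclusion}

Adding a multiple of the pooled moment matrix to the moment matrix of each class makes the Christoffel classifier Bayes consistent for every compactly supported density. The method remains affine invariant and needs no reference measure. For regular distributions its learning rates are optimal, for disjoint as well as for overlapping classes. The optimal degree depends on $a$ or on $\beta$, and we have not studied how to select it from the data. We also leave open whether a variant of \eqref{classifier} is consistent for all singular distributions.

\end{document}
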